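\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcI}{\mathcal I}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcP}{\mathcal P}
\newcommand{\mcW}{\mathcal W}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Limit Values of Zero-sum Stochastic Differential Games of Impulse Versus Continuous Control when Impulses Can Be Parried}
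\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Games of impulse versus continuous control are known to have a value without any Isaacs condition. We ask what remains of this when the effect and the cost of an impulse depend on the \emph{stance} that the opponent holds at that instant. The game is played on a uniform time grid, and before each move the impulse player receives a signal about the stance. The payoff is given by a BSDE and the diffusion may degenerate. We assume that impulses have a cost bounded away from zero, do not increase the norm of a large state, and can be deterred at the terminal time.

As the mesh tends to zero, the values converge along subsequences. We give a condition on the signals that is necessary and sufficient for convergence in all such games, and identify the limit as the unique viscosity solution of a Hamilton-Jacobi-Bellman-Isaacs equation with a non-local, extended-valued Hamiltonian. For two stances we find all the limits. A fixed signal then acts only through the extreme values of its likelihood ratio, so an arbitrarily noisy Gaussian signal is as good as exact observation. Finally, every game without stances in which impulses are of any use loses its limit value in pure strategies once the opponent may raise the impulse cost by a positive constant, at a positive running price.
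\end{abstract}

\section{Introduction}

Since the work of Isaacs~\cite{Isaacs}, existence of a value in a differential game has been tied to the condition that the order of moves does not matter in the Hamiltonian. Fleming~\cite{Fleming} obtained values as limits of games on time grids. Fleming and Souganidis~\cite{FS} characterized the values of stochastic differential games (SDGs) as viscosity solutions, and Buckdahn and Li~\cite{BL} allowed payoffs given by backward stochastic differential equations (BSDEs). When the Isaacs condition fails, randomization restores a value; see Buckdahn, Li and Quincampoix~\cite{BLQ}, S\^irbu~\cite{Sirbu} and, for Markov chains, Sorin~\cite{Sorin}. A random order of moves leads to intermediate Hamiltonians~\cite{HS}. In all these games the actions taken in one short period have a small effect.

Games in which one player uses impulses and the other a continuous control need no Isaacs condition. They were studied by F.~Zhang~\cite{Zhang}, Azimzadeh~\cite{Azimzadeh} and Perninge~\cite{P}; see also~\cite{P25}. The last author shows in~\cite{P}, for BSDE payoffs, that the upper and lower values both equal the solution of
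\begin{equation}\label{qvi}
\min\Big\{v-\mcM v,\;-v_t-\inf_{\alpha\in A}H(t,x,v,Dv,D^2v,\alpha)\Big\}=0,\qquad v(T,\cdot)=\psi,
\end{equation}
where $\mcM v(t,x)=\sup_{b\in U}\{v(t,\Gamma(t,x,b))-\ell(t,x,b)\}$. The two optimizations in \eqref{qvi} never meet, because what the opponent does at a single instant is immaterial (compare \cite[Remark 4.5]{P}).

In the present work we ask what happens if it is not. We let the opponent (she, the minimizer) choose, besides $\alpha$, a stance $\gamma\in\Sigma$ that enters all the coefficients, including the jump $\Gamma$ and the cost $\ell$. A dealer who quotes a spread to a block trader is an example, as is a guard who may or may not be on duty. The game is played at the times $0,h,2h,\dots$. At each of them the impulse player (he, the maximizer) sees a signal with law $q(\cdot|\gamma)$ before deciding whether to intervene. If he does, she is warned in time to change her stance with probability $\theta$. This covers the upper value in pure strategies (exact signal, $\theta=0$), the lower value in pure strategies ($\theta=1$) and the value in mixed strategies (no signal, $\theta=0$).

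Let $h\to0$, with $q$ depending on $h$ in an arbitrary way. Under Assumption~\ref{ass} we show that the values converge, along a subsequence, to the unique viscosity solution of polynomial growth of a Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation
\begin{equation}\label{hjbi}
\mcH\Big(v_t+\min_{\alpha\in A}H(t,x,v,Dv,D^2v,\alpha,\cdot),\;\mcD v(t,x)\Big)=0,\qquad v(T,\cdot)=\psi.
\end{equation}
Here $\mcD v$ is the gain from an impulse, as a function of $(b,\gamma)$, and the functional $\mcH$ is determined by the meshes and the signals alone. Theorem~\ref{main} also says exactly when the whole sequence converges in every game. With no signal and no warning, \eqref{hjbi} reads
\[
v_t+\inf\Big\{\int_\Sigma\min_{\alpha}H\,d\mu\;:\;\mu\in\mcP(\Sigma),\ \max_{b\in U}\int_\Sigma\big[v(t,\Gamma(t,x,b,\gamma))-\ell(t,x,b,\gamma)\big]\mu(d\gamma)\le v(t,x)\Big\}=0.
\]
The obstacle has become a constraint: the opponent minimizes over the mixed stances that deter every impulse.

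We then compute $\mcH$. If the stance leaks with probability $p$ in each period and $\theta=0$, the passage from the mixed value to the upper value takes place at $p\asymp h$ (Proposition~\ref{leak}). For two stances, every limit is described by an interval of likelihood ratios, spanned by the signals that are much more probable than $h$, and a measure outside it (Theorem~\ref{two}). For Gaussian signals the passage takes place when the signal-to-noise ratio is of order $(\log\frac1h)^{-1/2}$ (Corollary~\ref{gauss}). Lastly, we take any game of the type \eqref{qvi} that satisfies our assumptions and let the opponent raise the impulse cost by $\varepsilon>0$ at a running price $\pi>0$. However small $\varepsilon$ and however large $\pi$, the lower, mixed and upper limit values are three different functions, unless impulses were useless in the original game (Theorem~\ref{guard}).

The closest precedents for this mechanism are the Big Match~\cite{BF} and absorbing games~\cite{Kohlberg}. The functional $\mcH$ is an analogue of the derivative of the Shapley operator used for these games in \cite{Kohlberg,RS}; see also \cite{Laraki,CLS}. There the state jumps once, it does not diffuse, and there is no signal about the current action. Such signals are studied for one-shot games in \cite{AEFT,AP}. We describe signals by Blackwell's standard measure~\cite{Blackwell}, and the contrast between bounded and unbounded likelihood ratios is familiar from social learning~\cite{SS}.

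Convergence is proved by the method of Barles and Souganidis~\cite{BS}. The main difficulty is uniqueness. The functional $\mcH$ is discontinuous and takes the value $+\infty$, and the non-local term decides which second order operators are available to the opponent. Our argument uses only monotonicity and the fact that scaling down the gains from impulses cannot increase $\mcH$.

Throughout, a value in continuous time means a limit of values on grids, with at most one impulse per date. We do not construct a game in continuous time. For more than two stances we compute $\mcH$ only in the case of leaks.

Section~\ref{sec:prel} contains the definitions and Section~\ref{sec:est} some estimates over one period. Dynamic programming is the subject of Section~\ref{sec:dpp}. In Section~\ref{sec:visc} we pass to the limit, and in Section~\ref{sec:uniq} we prove uniqueness and convergence. The limit Hamiltonians are computed in Section~\ref{sec:ham} and applied in Section~\ref{sec:guard}.

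\section{Preliminaries\label{sec:prel}}

Let $W$ be a $d$-dimensional Brownian motion, let $A$, $U$ and $\Sigma$ be non-empty compact metric spaces, and fix $T>0$ and $\theta\in[0,1]$. We use the following notation:
\begin{itemize}
\item $\bar U:=U\cup\{\emptyset\}$, where the isolated point $\emptyset$ stands for no impulse.
\item $\mcP(E)$ is the set of probability measures on $E$, with the weak topology, and $\|\cdot\|$ is the supremum norm. For functions, $g<g'$ means strict inequality at every point.
\item $Q:=[0,T)\times\R^n$ and $\bar Q:=[0,T]\times\R^n$. Points are written $\xi=(t,x)$, and $\partial\varphi:=(\varphi_t,D\varphi,D^2\varphi)$, where $D$ acts on $x$.
\item $\Pi_{pg}$ is the set of functions on $\bar Q$ of polynomial growth in $x$, uniformly in $t$.
\item For a bounded function $g$ on $U\times\Sigma$,
\[
\mcW g(b,\gamma):=(1-\theta)g(b,\gamma)+\theta\inf_{\gamma'\in\Sigma}g(b,\gamma').
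\]
The map $\mcW$ is monotone and positively homogeneous, commutes with the addition of constants, and satisfies $\mcW g\le g$.
\end{itemize}

\begin{ass}\label{ass}
There are positive constants $C,\rho,k_f,K_\Gamma,\delta$ such that:
\begin{enumerate}[i)]
\item The drift $a(t,x,\alpha,\gamma)\in\R^n$ and the volatility $\sigma(t,x,\alpha,\gamma)\in\R^{n\times d}$ are continuous, and Lipschitz in $x$ uniformly in the other variables.
\item The driver $f(t,x,y,z,\alpha,\gamma)$ is continuous, $|f(t,x,0,0,\alpha,\gamma)|\le C(1+|x|^\rho)$, and
\[
|f(t,x,y,z,\alpha,\gamma)-f(t,x',y',z',\alpha,\gamma)|\le k_f\big((1+|x|^\rho+|x'|^\rho)|x-x'|+|y-y'|+|z-z'|\big).
\]
\item The functions $\Gamma(t,x,b,\gamma)\in\R^n$, $\ell(t,x,b,\gamma)$ and $\psi(x)$ are continuous, with
\[
|\Gamma|\le K_\Gamma\vee|x|,\qquad \ell\ge\delta,\qquad \ell+|\psi|\le C(1+|x|^\rho).
\]
\item For every $x$ there is a $\gamma\in\Sigma$ such that $\psi(\Gamma(T,x,b,\gamma))-\ell(T,x,b,\gamma)\le\psi(x)$ for all $b\in U$.
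\end{enumerate}
\end{ass}

Assumption~\ref{ass} is in force from now on. When $\Sigma$ is a point it follows from the assumptions of~\cite{P}, provided that $f$ is jointly continuous. We set
\begin{align*}
H(t,x,y,p,X,\alpha,\gamma)&:=a\cdot p+\tfrac12\Tr[\sigma\sigma^\top X]+f(t,x,y,\sigma^\top p,\alpha,\gamma),\\
\mcF(\xi,y,(r,p,X))(\gamma)&:=r+\min_{\alpha\in A}H(\xi,y,p,X,\alpha,\gamma),
\end{align*}
so that $\mcF$ is a continuous map with values in $C(\Sigma)$. For a locally bounded $v$ we define two functions on $U\times\Sigma$ by
\[
\mcI v(\xi)(b,\gamma):=v(t,\Gamma(\xi,b,\gamma))-\ell(\xi,b,\gamma)-v(\xi),\qquad \mcD v(\xi):=\mcW\mcI v(\xi).
\]

\subsection{Signals and Hamiltonians}

\begin{defn}
An \emph{experiment} is a weakly continuous map $\gamma\mapsto q(\cdot|\gamma)$ from $\Sigma$ to $\mcP(\mathbb S)$, where $\mathbb S$ is a Polish space. A \emph{rule} is a Borel map $s\mapsto\beta(\cdot|s)$ from $\mathbb S$ to $\mcP(\bar U)$. For $R\in C(\bar U\times\Sigma)$ we put
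\[
R^\beta(\gamma):=\iint R(b,\gamma)\,\beta(db|s)\,q(ds|\gamma),\qquad \val_qR:=\inf_{\mu\in\mcP(\Sigma)}\sup_\beta\int R^\beta d\mu.
\]
For $h>0$, $F\in C(\Sigma)$ and $g\in C(U\times\Sigma)$, extended by $g(\emptyset,\cdot)=0$, we put
\[
B_q(\mu,g):=\sup_\beta\int g^\beta d\mu,\qquad
\mcH_{h,q}(F,g):=\inf_{\mu\in\mcP(\Sigma)}\Big\{\int F\,d\mu+\frac1hB_q(\mu,g)\Big\}.
\]
\end{defn}

It follows directly that, for $y\in\R$,
\begin{equation}\label{valH}
\val_qR=y+h\,\mcH_{h,q}(F,g)\quad\text{if}\quad R(b,\gamma)=y+hF(\gamma)+g(b,\gamma)\text{ on }\bar U\times\Sigma.
\end{equation}
We call a map $\mcH:C(\Sigma)\times C(U\times\Sigma)\to(-\infty,\infty]$ a \emph{Hamiltonian} if
\begin{itemize}
\item[(H1)] it is non-decreasing in both arguments and $\mcH(F+c,g)=\mcH(F,g)+c$ for $c\in\R$;
\item[(H2)] $\mcH(F,\lambda g)\le\mcH(F,g)$ for $\lambda\in[0,1]$;
\item[(H3)] $\mcH(F,g)\ge\min F$, and $\mcH(F,g)\le F(\gamma)$ whenever $g(\cdot,\gamma)\le0$.
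\end{itemize}
Each $\mcH_{h,q}$ is a Hamiltonian. Indeed, $B_q(\mu,\cdot)$ is non-negative, monotone and positively homogeneous, and $B_q(\delta_\gamma,g)=0$ when $g(\cdot,\gamma)\le0$.

In what follows $h_m\to0$, each $T/h_m$ is an integer, the $q_m$ are experiments and $\mcH_m:=\mcH_{h_m,q_m}$.

\begin{defn}
The sequence $(\mcH_m)$ \emph{converges} to a Hamiltonian $\mcH$ if, for all $F$, $g$ and $c>0$,
\begin{equation}\label{conv}
\limsup_m\mcH_m(F,g-c)\le\mcH(F,g)\le\liminf_m\mcH_m(F,g+c).
\end{equation}
We then call $\mcH$ a \emph{limit Hamiltonian}.
\end{defn}

Taking the constant rule $b$ shows that a limit Hamiltonian also satisfies
\begin{itemize}
\item[(H4)] $\mcH(F,g)=\infty$ if $g(b,\cdot)>0$ for some $b\in U$.
\end{itemize}

\begin{lem}\label{helly}
The sequence $(\mcH_m)$ converges if and only if
\begin{equation}\label{cauchy}
\limsup_m\mcH_m(F,g)\le\liminf_m\mcH_m(F,g+c)\qquad\text{for all $F$, $g$ and $c>0$.}
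\end{equation}
It always has a convergent subsequence.
\end{lem}

\noindent\emph{Proof.} Using \eqref{conv} at $g+c/2$ gives \eqref{cauchy}. Under \eqref{cauchy}, the Hamiltonian $\liminf_m\mcH_m$ satisfies \eqref{conv}. Now take a subsequence along which $\mcH_m(F',g')$ converges in $(-\infty,\infty]$ for all $(F',g')$ in a countable dense set. Given $F$, $g$ and $c,\epsilon>0$, this set contains a pair with $\|F-F'\|\le\epsilon$ and $g\le g'\le g+c$. By (H1), \eqref{cauchy} holds along the subsequence up to $2\epsilon$, and $\epsilon$ is arbitrary.\qed

\subsection{Viscosity solutions}

\begin{defn}\label{def:visc}
A locally bounded upper semi-continuous (u.s.c.) function $u$ on $\bar Q$ is a \emph{subsolution} of \eqref{hjbi} if $u(T,\cdot)\le\psi$ and
\[
\mcH\big(\mcF(\xi,u(\xi),\partial\varphi(\xi)),g\big)\ge0
\]
whenever $\varphi\in C^2$, $u-\varphi$ has a local maximum at $\xi\in Q$, and $g\in C(U\times\Sigma)$ satisfies $g>\mcD u(\xi)$. A \emph{supersolution} is a locally bounded lower semi-continuous (l.s.c.) function for which this holds with a local minimum and all three inequalities reversed. Extrema are relative to $Q$. A \emph{solution} is both.
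\end{defn}

\begin{rem}\label{rem:qvi}
For continuous $v$ it is enough to test with $g=\mcD v(\xi)+c$, respectively $g=\mcD v(\xi)-c$, for small $c>0$. Suppose that $\theta=1$ or that $\Sigma$ is a point. Then $\mcD v$ does not depend on $\gamma$. For such $g$, (H3) and (H4) show that a limit Hamiltonian equals $\min F$ if $\max g\le0$, and $\infty$ otherwise. Hence, for every limit Hamiltonian, the solutions of \eqref{hjbi} are the continuous viscosity solutions, in the usual sense, of
\begin{equation}\label{lower}
\min\Big\{v-\max_b\min_\gamma\big[v(t,\Gamma)-\ell\big],\;-v_t-\min_{\alpha,\gamma}H\Big\}=0,\qquad v(T,\cdot)=\psi.
\end{equation}
When $\Sigma$ is a point this is \eqref{qvi}.
\end{rem}

The strict inequalities in Definition~\ref{def:visc} are stable under limits:

\begin{lem}\label{open}
Let $g_j$ and $g_\infty$ be uniformly bounded functions on $U\times\Sigma$ such that $\limsup_j g_j(b_j,\gamma_j)\le g_\infty(b,\gamma)$ whenever $(b_j,\gamma_j)\to(b,\gamma)$. Then $\mcW g_j$ and $\mcW g_\infty$ have the same property, and any continuous $g>\mcW g_\infty$ satisfies $g>\mcW g_j$ for large $j$. The same is true with $\liminf$ and the inequalities reversed.
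\end{lem}

\noindent\emph{Proof.} To treat the infimum in $\mcW$, fix $\gamma'$ in the case of $\limsup$, and take a convergent subsequence of near-minimizers in the case of $\liminf$. If the second claim failed at points $(b_j,\gamma_j)$ for infinitely many $j$, a cluster point of these would violate $g>\mcW g_\infty$.\qed

\medskip
In particular, let $u$ be u.s.c.\ and locally bounded. Then $\mcD u(\xi)$ is u.s.c. Moreover, if $\xi_j\to\xi$ and $u(\xi_j)\to u(\xi)$, then any continuous $g>\mcD u(\xi)$ satisfies $g>\mcD u(\xi_j)$ for large $j$. The symmetric statements hold for l.s.c.\ functions.

\subsection{Backward semigroups and the game}

For fixed $(\alpha,\gamma)$, let $X$ solve $dX_r=a(r,X_r,\alpha,\gamma)dr+\sigma(r,X_r,\alpha,\gamma)dW_r$ with $X_t=x$. For a square integrable $\eta$ we write $G^{t,x;\alpha,\gamma}_{t,t+h}[\eta]:=Y_t$, where
\[
Y_r=\eta+\int_r^{t+h}f(r',X_{r'},Y_{r'},Z_{r'},\alpha,\gamma)\,dr'-\int_r^{t+h}Z_{r'}\,dW_{r'}.
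\]
We use freely the existence, comparison and stability theorems for BSDEs with Lipschitz drivers~\cite{EPQ}.

Let $h=T/N$ and $t_i=ih$, and let $q$ be an experiment. At each date $t_i<T$, with current state $x$, the following happens.
\begin{enumerate}
\item The opponent chooses a stance $\gamma$.
\item The impulse player sees a signal drawn from $q(\cdot|\gamma)$ and chooses $b\in\bar U$.
\item If $b\ne\emptyset$, then with probability $\theta$ the opponent sees $b$ and may change her stance. Let $\gamma'$ be the stance now in force. If $b\ne\emptyset$, the state jumps to $\Gamma(t_i,x,b,\gamma')$ and the impulse player pays $\ell_i:=\ell(t_i,x,b,\gamma')$. Otherwise $\ell_i:=0$.
\item All of this is revealed, the opponent chooses $\alpha\in A$, and the state diffuses under $(\alpha,\gamma')$ until $t_{i+1}$.
\end{enumerate}
A strategy draws each choice from a Borel kernel, given what the player has seen. This includes the Brownian path up to $t_i$.

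Let $\mcG_i$ be generated by the history before step 1 at $t_i$, and $\mcG_i^+$ by the history after step 4. The payoff of the game started at $(t_j,x)$, with $\mcG_j$ trivial, is $Y_j$, where
\[
Y_N:=\psi(X_T),\qquad Y_i:=\E\big[G_{t_i,t_{i+1}}[Y_{i+1}]-\ell_i\,\big|\,\mcG_i\big].
\]
Here the BSDE is solved along the realized state and controls, in the filtration generated by $\mcG^+_i$ and the increments of $W$ after $t_i$. If $f$ does not depend on $(y,z)$, then $Y_j$ is the expected total reward.

\section{Estimates over one period\label{sec:est}}

For a continuous $v:\R^n\to\R$ of polynomial growth we define
\[
S_{t,h}v(x,\gamma):=\min_{\alpha\in A}G^{t,x;\alpha,\gamma}_{t,t+h}[v(X_{t+h})].
\]
By stability, the expression under the minimum is continuous in $(x,\alpha,\gamma)$. By comparison, $S_{t,h}$ is monotone. The next lemma is of a standard kind; compare \cite[Section 5]{P}.

\begin{lem}\label{step}
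Let $\varphi\in C^2(\bar Q)$, with $\varphi$ and $\partial\varphi$ of polynomial growth.
\begin{enumerate}[a)]
\item As $h\to0$, uniformly in $t\le T-h$, $\gamma\in\Sigma$ and bounded $(x,c)$,
\[
S_{t,h}[\varphi(t+h,\cdot)+c](x,\gamma)=\varphi(\xi)+c+h\,\mcF(\xi,\varphi(\xi)+c,\partial\varphi(\xi))(\gamma)+o(h).
\]
\item If $\varphi_t+H(\cdot,\varphi,D\varphi,D^2\varphi,\alpha,\gamma)\le0$ on $\bar Q\times A\times\Sigma$, then $S_{t,h}[\varphi(t+h,\cdot)](x,\gamma)\le\varphi(t,x)$. The same holds with both inequalities reversed.
\item Let $v$ and $w$ be continuous and bounded in absolute value by $M(1+|\cdot|^k)$. If $|x|\le M$ and $v\le w$ on the ball of radius $\epsilon$ around $x$, then $S_{t,h}v(x,\gamma)\le S_{t,h}w(x,\gamma)+C_{M,k,\epsilon}h^{3/2}$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} Fix $(\alpha,\gamma)$ and write $G$ for $G^{t,x;\alpha,\gamma}_{t,t+h}$. It\^o's formula and linearization of $f$ in $(y,z)$ give
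\begin{align*}
G[\varphi(t+h,X_{t+h})]-\varphi(t,x)&=\E\int_t^{t+h}\mathcal E_r\,\big(\varphi_t+H(\cdot,\varphi,D\varphi,D^2\varphi,\alpha,\gamma)\big)(r,X_r)\,dr,\\
G[v(X_{t+h})]-G[w(X_{t+h})]&=\E\big[\mathcal E'_{t+h}(v-w)(X_{t+h})\big].
\end{align*}
Each of the positive processes $\mathcal E$ and $\mathcal E'$ solves an equation $d\mathcal E=\mathcal E(\zeta_1dr+\zeta_2dW)$ with $\mathcal E_t=1$ and $|\zeta_1|,|\zeta_2|\le k_f$. This proves b). For $p\ge2$ we have, with suprema over $[t,t+h]$,
\[
\E\sup|\mathcal E_r-1|^p\le C_ph^{p/2},\qquad \E\sup|X_r-x|^p\le C_ph^{p/2}(1+|x|^p).
\]
Apply the first identity to $\varphi+c$. The factor multiplying $\mathcal E_r$ is continuous in $(r,X_r,c,\alpha,\gamma)$ and of polynomial growth, so a) follows. With $p=6$ we see that $|X_{t+h}-x|\ge\epsilon$ has probability at most $Ch^3$. The second identity and the Cauchy-Schwarz inequality then give c).\qed

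\medskip
We shall use the weights of \cite[Lemma 6.1]{P}. For $k\ge3\vee\rho$ let
\[
\Phi_k(t,x):=e^{C_k(T-t)}\big(1+((|x|-K_\Gamma)^+)^k\big).
\]
Since $a$ and $\sigma$ grow at most linearly, we can fix $C_k$ so large that, for all $(\alpha,\gamma)$,
\begin{equation}\label{weight}
\partial_t\Phi_k+|a\cdot D\Phi_k|+\tfrac12\big|\Tr[\sigma\sigma^\top D^2\Phi_k]\big|+k_f\big(\Phi_k+|\sigma^\top D\Phi_k|\big)\le-\Phi_k.
\end{equation}
The bound on $\Gamma$ gives
\begin{equation}\label{weight2}
\Phi_k(t,\Gamma(t,x,b,\gamma))\le\Phi_k(t,x).
\end{equation}

\section{The dynamic programming principle\label{sec:dpp}}

We start with the game played at a single date.

\begin{lem}\label{minimax}
For $R\in C(\bar U\times\Sigma)$ we have $\val_qR=\sup_\beta\inf_\gamma R^\beta(\gamma)$.
\end{lem}

\noindent\emph{Proof.} The inequality $\ge$ is clear. Consider the rules that are finite sums $\sum_k\beta_k(s)\delta_{b_k}$ with continuous weights. By weak continuity of $q$, their payoffs $R^\beta$ form a convex subset $\mathcal C$ of $C(\Sigma)$.

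For fixed $\mu$, these rules suffice to compute $\sup_\beta\int R^\beta d\mu$. Indeed, given any rule, first move $b$ to a nearest point of a fine finite net of $\bar U$. Then approximate the resulting simplex-valued function of $s$ by a continuous one, in $L^1$ of the measure $\int q(\cdot|\gamma)\mu(d\gamma)$, and project onto the simplex.

The pairing of $\mcP(\Sigma)$ and $\mathcal C$ is bilinear and separately continuous, and $\mcP(\Sigma)$ is compact and convex. The minimax theorem~\cite{Sion} therefore gives $\val_qR=\sup_{\phi\in\mathcal C}\min_\gamma\phi(\gamma)$.\qed

\medskip
Define $V_h(T,\cdot):=\psi$ and, backwards in $i$, with $v:=V_h(t_{i+1},\cdot)$ and $\xi=(t_i,x)$,
\begin{equation}\label{dpp}
\begin{gathered}
V_h(\xi):=\val_qR_\xi,\qquad R_\xi(\emptyset,\gamma):=S_{t_i,h}v(x,\gamma),\qquad R_\xi:=\mcW r_\xi\ \text{ on }U\times\Sigma,\\
\text{where}\quad r_\xi(b,\gamma):=S_{t_i,h}v(\Gamma(\xi,b,\gamma),\gamma)-\ell(\xi,b,\gamma).
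\end{gathered}
\end{equation}

\begin{prop}\label{prop:dpp}
The functions $V_h(t_i,\cdot)$ are continuous, and $|V_h|\le M\Phi_{3\vee\rho}$ with $M$ independent of $h$, $q$ and $\theta$. The game started at $(t_i,x)$ has the value $V_h(t_i,x)$.
\end{prop}

\noindent\emph{Proof.} Let $\Phi:=\Phi_{3\vee\rho}$ and choose $M$ such that $|\psi|+|f(\cdot,0,0,\alpha,\gamma)|\le M\Phi$. By \eqref{weight}, Lemma~\ref{step}.b applies to $M\Phi$ and, with the inequalities reversed, to $-M\Phi$. Suppose that $v$ is continuous and $|v|\le M\Phi(t_{i+1},\cdot)$. Then $R_\xi(\emptyset,\cdot)\ge-M\Phi(\xi)$, and $R_\xi\le M\Phi(\xi)$ by \eqref{weight2}. This gives the bound at $t_i$. Continuity follows since $x\mapsto R_{(t_i,x)}$ is continuous in the supremum norm and $\val_q$ is 1-Lipschitz.

Fix $\epsilon>0$. At each date, split $\R^n$ into countably many Borel sets on each of which $R_\xi$ varies by at most $\epsilon$. On each set choose a $\mu$ and, by Lemma~\ref{minimax}, a rule $\beta$ that are $\epsilon$-optimal at one of its points. Choose also Borel $\epsilon$-minimizers for $\gamma'$ in $\mcW$ and for $\alpha$ in $S_{t_i,h}$.

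Let the opponent follow these choices, and suppose that $Y_{i+1}\le V_h(t_{i+1},X_{t_{i+1}})+\epsilon'$, where $X_{t_i}$ always denotes the state before the impulse. Conditioning on $\mcG^+_i$ and using comparison, we get
\[
Y_i\le V_h(t_i,X_{t_i})+5\epsilon+e^{k_fh}\epsilon'
\]
against every strategy of the impulse player. If instead he follows the rules $\beta$, the corresponding lower bound holds against every strategy of hers. Backward induction and $\epsilon\to0$ finish the proof.\qed

\begin{rem}\label{rem:pure}
Let $R^0_\xi$ denote $R_\xi$ for $\theta=0$. Then
\[
\max_{b\in\bar U}\min_\gamma R^0_\xi(b,\gamma)\le\val_qR_\xi\le\min_\gamma\max_{b\in\bar U}R^0_\xi(b,\gamma).
\]
The left side is attained when $\theta=1$, and the right side when $\theta=0$ and the signal is $\gamma$ itself. These two cases give the lower and upper values in pure strategies, where at each date the impulse is announced before the stance, or the stance before the impulse. By monotonicity, every $V_h$ lies between them.
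\end{rem}

\section{Limits of the value functions as viscosity solutions\label{sec:visc}}

In this section we assume that $\mcH_m$ converges to $\mcH$, and write $V_m$ for the value associated with $(h_m,q_m)$. Let $\bar v(\xi)$ and $\underline v(\xi)$ be the upper and lower limits of $V_m(\xi')$ as $m\to\infty$ and $\xi'\to\xi$ through points of the $m$th grid. By Proposition~\ref{prop:dpp} both belong to $\Pi_{pg}$. The first is u.s.c., the second is l.s.c., and $\underline v\le\bar v$.

\begin{lem}\label{interior}
Let $\varphi\in C^2$, and let $\bar v-\varphi$ have a local maximum relative to $\bar Q$ at $\xi=(t,x)$. Suppose that $t<T$ or $\bar v(\xi)>\psi(x)$. Then
\[
\mcH\big(\mcF(\xi,\bar v(\xi),\partial\varphi(\xi)),g\big)\ge0\qquad\text{for every continuous }g>\mcD\bar v(\xi).
\]
Symmetrically, the supersolution inequality holds at every local minimum of $\underline v-\varphi$ at which $t<T$ or $\underline v(\xi)<\psi(x)$.
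\end{lem}

\noindent\emph{Proof.} We may assume that the maximum is strict, that $\varphi(\xi)=\bar v(\xi)$ and that $\varphi$ has compact support. Put $F:=\mcF(\xi,\bar v(\xi),\partial\varphi(\xi))$. Let $\xi_m=(t_m,x_m)$ maximize $V_m-\varphi$ over the grid points of a small compact neighbourhood of $\xi$. Along a subsequence, $\xi_m\to\xi$ and $y_m:=V_m(\xi_m)\to\bar v(\xi)$. The hypothesis on $\xi$ ensures that $t_m<T$ for large $m$, so \eqref{dpp} holds at $\xi_m$.

Fix $\epsilon>0$. Near $\xi$ we have $V_m\le\varphi+y_m-\varphi(\xi_m)$. Parts c) and a) of Lemma~\ref{step} therefore give, for large $m$,
\begin{equation}\label{pass}
R_{\xi_m}(\emptyset,\cdot)\le y_m+h_m(F+\epsilon).
\end{equation}
Next, any constant larger than $\bar v(t,x')$ dominates $V_m$ near $(t,x')$ for large $m$. By the same two parts of the lemma,
\[
\limsup_m S_{t_m,h_m}[V_m(t_m+h_m,\cdot)](x_m',\gamma_m)\le\bar v(t,x')
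\]
whenever $x'_m\to x'$, for any $\gamma_m\in\Sigma$. Hence Lemma~\ref{open} applies to $r_{\xi_m}-y_m$ and $\mcI\bar v(\xi)$. As $\mcD\bar v(\xi)$ is u.s.c., there is a $c>0$ with $g-2c>\mcD\bar v(\xi)$. Thus $R_{\xi_m}\le y_m+g-2c$ on $U\times\Sigma$ for large $m$, and so
\[
R_{\xi_m}\le y_m+h_m(F+\epsilon)+(g-c)\qquad\text{on }U\times\Sigma.
\]
Together with \eqref{pass}, monotonicity of $\val_{q_m}$ and \eqref{valH}, this yields
\[
y_m=\val_{q_m}R_{\xi_m}\le y_m+h_m\big(\mcH_m(F,g-c)+\epsilon\big).
\]
The first inequality in \eqref{conv} now gives $\mcH(F,g)\ge-\epsilon$. For $\underline v$ all the inequalities are reversed, $g-c$ becomes $g+c$, and we use the second inequality in \eqref{conv}.\qed

\medskip
The next lemma is where the lower bound on the costs is needed. In the uniqueness proof of~\cite{P} one follows a chain of impulses inside a contact set until the obstacle is inactive. Here there is no obstacle, and we instead separate the two gain functions by a scaling.

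\begin{lem}\label{gap}
Fix $t\in[0,T]$ and $\eta>0$. Let $u(t,\cdot)$ be u.s.c.\ and $w(t,\cdot)$ l.s.c., both locally bounded, with $u\le w+\eta\Phi_k$ on $\{t\}\times\R^n$. Suppose that $\bar\xi=(t,\bar x)$ maximizes $u$ among the points of $\{t\}\times\R^n$ where equality holds. Then there are $g\in C(U\times\Sigma)$ and $\lambda\in(0,1)$ such that
\[
\mcD u(\bar\xi)<\lambda g\qquad\text{and}\qquad g<\mcD w(\bar\xi).
\]
\end{lem}

\noindent\emph{Proof.} Write $I_u:=\mcI u(\bar\xi)$, $I_w:=\mcI w(\bar\xi)$ and $\xi':=(t,\Gamma(\bar\xi,b,\gamma))$. Then
\[
(I_w-I_u)(b,\gamma)=(w+\eta\Phi_k-u)(\xi')+\eta\big(\Phi_k(\bar\xi)-\Phi_k(\xi')\big).
\]
Both terms are non-negative, the second by \eqref{weight2}. If the first vanishes, then $u(\xi')\le u(\bar\xi)$ by the choice of $\bar\xi$, and hence $I_u(b,\gamma)\le-\delta$. The l.s.c.\ function $I_w-I_u$ is therefore bounded away from zero on the compact set $\{I_u\ge-\delta/2\}$. So for some $\epsilon>0$ we have $\epsilon(I_u+\delta/2)\le I_w-I_u$ on this set. Outside the set the same inequality holds because its left side is negative. Rearranging and applying $\mcW$, we get
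\[
(1+\epsilon)\mcD u(\bar\xi)+\epsilon\delta/2\le\mcD w(\bar\xi).
\]
The left side is u.s.c.\ and the right side is l.s.c. By Hahn's insertion theorem on metric spaces, a continuous function $g_0$ lies between them. Take $g:=g_0-\epsilon\delta/4$ and $\lambda:=1/(1+\epsilon)$.\qed

\begin{prop}\label{subsuper}
The function $\bar v$ is a subsolution and $\underline v$ is a supersolution of \eqref{hjbi}.
\end{prop}

\noindent\emph{Proof.} By Lemma~\ref{interior}, only the terminal conditions remain. Let $k>3\vee\rho$ and suppose that
\[
\eta:=\sup_x\frac{\bar v(T,x)-\psi(x)}{\Phi_k(T,x)}>0.
\]
The supremum is attained on a non-empty compact set. Let $\bar x$ maximize $\bar v(T,\cdot)$ on this set, and apply Lemma~\ref{gap} to $\bar v$ and $\psi$ at $\bar\xi=(T,\bar x)$. By Assumption~\ref{ass}.iv there is a $\gamma_0$ with $\mcD\psi(\bar\xi)(\cdot,\gamma_0)\le0$. Thus $\lambda g>\mcD\bar v(\bar\xi)$ and $\lambda g(\cdot,\gamma_0)\le0$.

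On $K:=[0,T]\times\{|x-\bar x|\le1\}$ let
\[
\varphi_j(t,x):=j|x-\bar x|^2+M_j(T-t),
\]
with $M_j\ge j$ so large that $\mcF(\xi,\bar v(\xi),\partial\varphi_j(\xi))<0$ for all $\xi\in K$. Let $\xi_j$ maximize $\bar v-\varphi_j$ on $K$. Since $\bar v(\xi_j)-\varphi_j(\xi_j)\ge\bar v(\bar\xi)$, we have $\xi_j\to\bar\xi$ and $\bar v(\xi_j)\to\bar v(\bar\xi)>\psi(\bar x)$. For large $j$, then, $\bar v(\xi_j)>\psi(x_j)$, and $\lambda g>\mcD\bar v(\xi_j)$ by Lemma~\ref{open}. With $F_j:=\mcF(\xi_j,\bar v(\xi_j),\partial\varphi_j(\xi_j))$, Lemma~\ref{interior} and (H3) give the contradiction
\[
0\le\mcH(F_j,\lambda g)\le F_j(\gamma_0)<0.
\]

If $\underline v(T,\bar x)<\psi(\bar x)$ for some $\bar x$, we minimize $\underline v+\varphi_j$ on $K$ instead, with $M_j$ so large that the corresponding $F_j$ is positive. For a sufficiently negative constant $g$, Lemma~\ref{interior} and (H3) give $0\ge\mcH(F_j,g)\ge\min F_j>0$, again a contradiction.\qed

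\section{Uniqueness of viscosity solutions and convergence of the values\label{sec:uniq}}

We state the doubling of variables separately, since it is needed again in Section~\ref{sec:guard}. It does not involve $\mcH$.

\begin{lem}\label{double}
Let $u$ be u.s.c.\ and $w$ l.s.c., both locally bounded. Let $\chi\in C^2$, and suppose that $u-w-\chi$ has a local maximum at $\bar\xi\in Q$. Then there are $\xi_j,\xi'_j\in Q$ and $\varphi_j,\varphi'_j\in C^2$ such that:
\begin{enumerate}[a)]
\item $\xi_j,\xi_j'\to\bar\xi$, $u(\xi_j)\to u(\bar\xi)$ and $w(\xi'_j)\to w(\bar\xi)$;
\item $u-\varphi_j$ has a local maximum at $\xi_j$, and $w-\varphi'_j$ has a local minimum at $\xi_j'$;
\item $F_j:=\mcF(\xi_j,u(\xi_j),\partial\varphi_j(\xi_j))$ and $F'_j:=\mcF(\xi'_j,w(\xi'_j),\partial\varphi'_j(\xi'_j))$ satisfy
\[
\limsup_j\max_\Sigma(F_j-F'_j)\le\mathcal N\chi(\bar\xi)+k_f|u(\bar\xi)-w(\bar\xi)|,
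\]
where $\mathcal N\chi:=\chi_t+\max_{\alpha,\gamma}\{a\cdot D\chi+\frac12\Tr[\sigma\sigma^\top D^2\chi]+k_f|\sigma^\top D\chi|\}$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} After adding $|\xi-\bar\xi|^4$ to $\chi$, the maximum is strict on a compact neighbourhood $K$ of $\bar\xi$ in $Q$. For $\nu_j\ge j$ to be chosen, let $(\xi_j,\xi_j')$ maximize
\[
u(\xi)-\chi(\xi)-w(\xi')-\tfrac j2|x-x'|^2-\tfrac{\nu_j}2|t-t'|^2
\]
over $K\times K$. Comparison with the value at $(\bar\xi,\bar\xi)$ gives $j|x_j-x_j'|^2+\nu_j|t_j-t_j'|^2\le C_0$, with $C_0$ independent of $j$ and $\nu_j$. Semi-continuity and strictness then give a), as well as $j|x_j-x'_j|^2\to0$.

Put $r_j:=\nu_j(t_j-t_j')$ and $p_j:=j(x_j-x'_j)$. We apply the theorem on sums \cite[Theorem 3.2]{CIL}, which holds on locally compact sets, and keep the spatial blocks of the matrices. For large $j$ it provides symmetric matrices $X_j,X_j'$ with
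\[
e^\top X_je-e'^\top X'_je'\le3j|e-e'|^2\qquad(e,e'\in\R^n)
\]
and the following property. The triple $(r_j,p_j,X_j)+\partial\chi(\xi_j)$ is a limit of triples $\partial\varphi(\xi)$, where $u-\varphi$ has a local maximum at $\xi$ and $(\xi,u(\xi))\to(\xi_j,u(\xi_j))$. The triple $(r_j,p_j,X'_j)$ is related in the same way to local minima for $w$ near $\xi'_j$. Since $\mcF$ is continuous, it suffices to prove c) for these two triples and then replace them by close enough approximations.

For these triples, the matrix inequality and Assumption~\ref{ass}.i--ii give
\[
\max_\Sigma(F_j-F_j')\le\mathcal N\chi(\xi_j)+k_f|u(\xi_j)-w(\xi_j')|+C\big(j|x_j-x_j'|^2+|x_j-x_j'|\big)+\omega_j(|t_j-t'_j|).
\]
Here $\omega_j$ is a modulus that comes from the continuity in time of $a$, $\sigma$ and $f$ on compact sets. It can be chosen independently of $\nu_j$, because $|p_j|\le j\operatorname{diam}K$. It remains to take $\nu_j$ so large that $\omega_j(\sqrt{C_0/\nu_j})\le1/j$.\qed

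\begin{prop}\label{comparison}
Let $\mcH$ satisfy {\rm(H1)} and {\rm(H2)}. If $u\in\Pi_{pg}$ is a subsolution and $w\in\Pi_{pg}$ is a supersolution of \eqref{hjbi}, then $u\le w$.
\end{prop}

\noindent\emph{Proof.} Take $k\ge3\vee\rho$ larger than the growth exponents of $u$ and $w$, and suppose that $\eta:=\sup_{\bar Q}(u-w)/\Phi_k>0$. The set $\{u=w+\eta\Phi_k\}$ is then non-empty and compact, and by the terminal conditions it lies in $Q$. Let $\bar\xi$ maximize $u$ on it, and take $g$ and $\lambda$ from Lemma~\ref{gap}.

Apply Lemma~\ref{double} with $\chi=\eta\Phi_k$. By \eqref{weight}, the right side in c) is at most $-\eta\Phi_k(\bar\xi)$. So there is a $c>0$ with $F_j\le F_j'-c$ for large $j$. By Lemma~\ref{open}, we also have $\lambda g>\mcD u(\xi_j)$ and $g<\mcD w(\xi'_j)$ for large $j$. Using in turn the subsolution property, (H2), (H1) and the supersolution property, we obtain
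\[
0\le\mcH(F_j,\lambda g)\le\mcH(F_j,g)\le\mcH(F'_j,g)-c\le-c,
\]
which is impossible.\qed

\begin{thm}\label{main}
Let $h_m\to0$ and let $(q_m)$ be any sequence of experiments.
\begin{enumerate}[a)]
\item Suppose that $\mcH_m$ converges to $\mcH$, as is always the case along a subsequence. Then, under Assumption~\ref{ass} and for every $\theta\in[0,1]$, equation \eqref{hjbi} has a unique solution in $\Pi_{pg}$. The values $V_m$ converge to it, uniformly on the grid points of each compact subset of $\bar Q$.
\item If $(\mcH_m)$ does not converge, there are coefficients satisfying Assumption~\ref{ass}, with $n=1$ and $\theta=0$, for which $V_m(0,1)$ does not converge.
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} a) Subsequences exist by Lemma~\ref{helly}. Propositions~\ref{subsuper} and~\ref{comparison} give $\bar v\le\underline v$. Hence $\bar v=\underline v$ is a solution and the convergence is locally uniform. Uniqueness follows from Proposition~\ref{comparison}.

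b) By Lemma~\ref{helly}, \eqref{cauchy} fails for some $F$, $g$ and $c$. After adding a constant to $F$, there is an $\eta\in(0,c/(2T)]$ such that $\mcH_m(F,g)\ge0$ along one subsequence and $\mcH_m(F,g+c)\le-\eta$ along another. Choose $\tau\in(0,T)$ with $\tau\|F\|<\eta T$. Put $M:=1+\|g\|$ and $\zeta(t):=\|g\|(1-(T-t)/\tau)^+$, and take
\[
a=\sigma=\Gamma=0,\qquad f=(|x|\wedge1)F(\gamma),\qquad \ell=M-g(b,\gamma)+\zeta(t),\qquad\psi=-M(|x|\wedge1).
\]
Assumption~\ref{ass} holds and $V_m(\cdot,0)=0$. By \eqref{dpp} and \eqref{valH}, the numbers $y_i:=V_m(t_i,1)+M$ satisfy $y_N=0$ and $y_i=\Theta_i(y_{i+1})$, where
\[
\Theta_i(y):=y+h_m\mcH_m\big(F,\,g-\zeta(t_i)-y-h_mF\big).
\]
The map $\Theta_i$ is non-decreasing, since it is the value of a game whose payoffs are non-decreasing in $y$.

Consider the first subsequence, with $h_m\le\tau$, and put $y_*:=-\tau\|F\|$. Since $\Theta_i(y)\ge y-h_m\|F\|$, we have $y_i\ge y_*$ when $t_i\ge T-\tau$. At earlier dates $\zeta(t_i)=0$ and $-y_*-h_mF\ge0$, so $\Theta_i(y_*)\ge y_*$. Hence $y_0\ge-\tau\|F\|$.

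Along the second subsequence, once $h_m\|F\|\le c/2$, we have $\Theta_i(y)\le y-\eta h_m$ for all $y\ge-c/2$. By induction $y_i\le-\eta(T-t_i)$. Hence $y_0\le-\eta T<-\tau\|F\|$.\qed

\begin{cor}\label{cor:lower}
If $\theta=1$ or $\Sigma$ is a point, then for every sequence of experiments $V_m$ converges to the unique continuous solution $V_-\in\Pi_{pg}$ of \eqref{lower}.
\end{cor}

\noindent\emph{Proof.} By Remark~\ref{rem:qvi} and Theorem~\ref{main}.a, such a solution exists and is unique, and every subsequence of $(V_m)$ has a further subsequence converging to it.\qed

\medskip
When $\Sigma$ is a point and the assumptions of~\cite{P} also hold, this limit is the value of the game in~\cite{P}, since that value is a continuous solution of \eqref{qvi} in $\Pi_{pg}$.

\section{The limit Hamiltonians\label{sec:ham}}

We use the convention $\inf\emptyset=\infty$.

\subsection{Leaks}

A \emph{leak with probability $p$} is the experiment that shows $\gamma$ with probability $p$ and a blank otherwise. We write $\hat g(\gamma):=\max_{b\in U}g(b,\gamma)$.

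\begin{prop}\label{leak}
Let $q_m$ be a leak with probability $p_m$, where $p_m/h_m\to\kappa\in[0,\infty]$. Then $\mcH_m$ converges to
\begin{align*}
\mcH^{[\kappa]}(F,g)&:=\inf\Big\{\int(F+\kappa\hat g^+)\,d\mu:\ \mu\in\mcP(\Sigma),\ \max_{b\in U}\int g(b,\cdot)\,d\mu\le0\Big\},\qquad\kappa<\infty,\\
\mcH^{[\infty]}(F,g)&:=\inf\{F(\gamma):\ \hat g(\gamma)\le0\}.
\end{align*}
\end{prop}

\noindent\emph{Proof.} We prove pointwise convergence, which implies (H1)--(H3) and \eqref{conv}. Optimizing separately for each signal gives
\[
B_{q_m}(\mu,g)=p_m\int\hat g^+d\mu+(1-p_m)\Big(\max_b\int g(b,\cdot)\,d\mu\Big)^+\ge\Big(\max_b\int g(b,\cdot)\,d\mu\Big)^+.
\]
Inserting a feasible $\mu$, or a feasible $\delta_\gamma$ if $\kappa=\infty$, shows that $\limsup\mcH_m\le\mcH^{[\kappa]}$.

Conversely, suppose that $\liminf\mcH_m(F,g)$ is finite, and take near-minimizers $\mu_m\to\mu$ along a subsequence that attains it. Then $B_{q_m}(\mu_m,g)=O(h_m)$, so $\max_b\int g(b,\cdot)d\mu\le0$. If $\kappa<\infty$, the limit is at least $\int(F+\kappa\hat g^+)d\mu$. If $\kappa=\infty$, then $\int\hat g^+d\mu=0$, and the limit is at least $\int Fd\mu\ge\mcH^{[\infty]}(F,g)$.\qed

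\medskip
For $\theta=0$ we denote the corresponding limit value by $V^{[\kappa]}$. Thus $V_\diamond:=V^{[0]}$ is the limit value in mixed strategies, and by Remark~\ref{rem:pure}, $V_+:=V^{[\infty]}$ is the limit of the upper values in pure strategies. All limit values lie between $V_-$ and $V_+$.

\begin{rem}
The Big Match is a simple instance. Take $\Sigma=\{0,1\}$, $n=1$, $a=\sigma=\Gamma=0$, $f=\gamma$, $\ell=1+\gamma$ and $\psi=-2(|x|\wedge1)$. In terms of $y=V_h(t_{i+1},1)+2$, waiting pays $y+h\gamma$ and intervening pays $1-\gamma$. The lower, mixed and upper recursions are $y\mapsto y$, $y\mapsto(y+h)/(1+h)$ and $y\mapsto(y+h)\wedge1$, started at $0$. At the point $(T-r,1)$ we get
\[
V_-+2=0,\qquad V_\diamond+2=1-e^{-r},\qquad V_++2=r\wedge1.
\]
\end{rem}

\subsection{Two stances}

Let $\Sigma=\{0,1\}$, and identify $\mu\in\mcP(\Sigma)$ with the number $\mu(\{1\})\in[0,1]$. Put $\bar q_m:=q_m(\cdot|0)+q_m(\cdot|1)$, and let $\Lambda_m$ be the image of $\bar q_m/h_m$ under $l:=dq_m(\cdot|1)/d\bar q_m\in[0,1]$. The likelihood ratio of the signal is $l/(1-l)$. The measure $h_m\Lambda_m$ has mass $2$ and first moment $1$. Optimizing separately for each signal gives
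\[
\frac1{h_m}B_{q_m}(\mu,g)=\int\Psi_{\mu,g}^+\,d\Lambda_m,\qquad
\Psi_{\mu,g}(l):=\max_{b\in U}\big\{(1-\mu)(1-l)g(b,0)+\mu\,l\,g(b,1)\big\}.
\]

\begin{defn}
Let $0\le l_-\le\frac12\le l_+\le1$, and let $\Lambda$ be a locally finite measure on $O:=[0,1]\setminus[l_-,l_+]$. The sequence $(h_m,q_m)$ has \emph{characteristics} $(l_-,l_+,\Lambda)$ if $\Lambda_m\to\Lambda$ vaguely on $O$ and the $\Lambda_m$-measure of every neighbourhood of $l_-$, and of $l_+$, tends to infinity.
\end{defn}

\begin{thm}\label{two}
Let $\Sigma=\{0,1\}$. Every sequence $(h_m,q_m)$ has a subsequence with characteristics, and every triple $(l_-,l_+,\Lambda)$ occurs. If the characteristics are $(l_-,l_+,\Lambda)$, then $\mcH_m$ converges to
\[
\mcH(F,g)=\inf\Big\{(1-\mu)F(0)+\mu F(1)+\int_O\Psi^+_{\mu,g}\,d\Lambda\;:\;\mu\in[0,1],\ \Psi_{\mu,g}(l_-)\le0,\ \Psi_{\mu,g}(l_+)\le0\Big\}.
\]
\end{thm}

\noindent\emph{Proof.} Pass to a subsequence along which $\Lambda_m([0,r])$ and $\Lambda_m([r,1])$ converge in $[0,\infty]$ for all rational $r\in[0,1]$. Let $l_-$ be the infimum of the $r$ for which the first limit is infinite, and $l_+$ the supremum of those for which the second is. Markov's inequality gives $h_m\Lambda_m([0,r])\ge2-1/r$, so $l_-\le\frac12$. Symmetrically $l_+\ge\frac12$. The masses of neighbourhoods of $l_\pm$ diverge, while those of compact subsets of $O$ stay bounded. A further subsequence therefore converges vaguely on $O$.

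Given a triple, exhaust $O$ by compact sets $K_m$ so slowly that $h_m\Lambda(K_m)\to0$. For large $m$ put
\[
\nu_m:=h_m\Lambda|_{K_m}+\sqrt{h_m}\,(\delta_{l_-}+\delta_{l_+})+w_m\delta_{r_m},
\]
with $w_m\to2$ and $r_m\to\frac12$ chosen so that $\nu_m$ has mass $2$ and first moment $1$. The experiments $q_m(dl|1):=l\,\nu_m(dl)$ and $q_m(dl|0):=(1-l)\nu_m(dl)$ on $[0,1]$ have $\Lambda_m=\nu_m/h_m$, and hence the required characteristics.

The stated $\mcH$ clearly satisfies (H1)--(H3). Suppose that $\liminf\mcH_m(F,g)$ is finite, and take near-minimizers $\mu_m\to\mu$ along a subsequence that attains it. Then $\Psi_{\mu_m,g}\to\Psi_{\mu,g}$ uniformly and the integrals $\int\Psi^+_{\mu_m,g}d\Lambda_m$ are bounded. This forces $\Psi_{\mu,g}(l_\pm)\le0$. Multiplying by cut-off functions with compact support in $O$, we also get
\[
\liminf_m\int\Psi^+_{\mu_m,g}\,d\Lambda_m\ge\int_O\Psi^+_{\mu,g}\,d\Lambda.
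\]
So $\liminf\mcH_m(F,g)\ge\mcH(F,g)$, which gives the second inequality in \eqref{conv}.

For the first inequality, let $\mu$ be feasible for $g$. Since $\Psi_{\mu,g}$ is convex, it is non-positive on $[l_-,l_+]$. If $0<\mu<1$, then
\[
\Psi_{\mu,g-c}\le\Psi_{\mu,g}-c\min(\mu,1-\mu).
\]
Hence $\Psi^+_{\mu,g-c}$ has compact support in $O$, and
\[
\lim_m\int\Psi^+_{\mu,g-c}\,d\Lambda_m=\int_O\Psi^+_{\mu,g-c}\,d\Lambda\le\int_O\Psi^+_{\mu,g}\,d\Lambda.
\]
If $\mu\in\{0,1\}$, then $\Psi_{\mu,g}(\frac12)\le0$ means that $g(\cdot,\mu)\le0$, and all these integrals vanish. Taking the infimum over $\mu$ gives $\limsup\mcH_m(F,g-c)\le\mcH(F,g)$.\qed

\medskip
For $L\in[0,\infty]$ we let $V^{(L)}$ be the limit value for $\theta=0$, $\Lambda=0$ and $l_\pm=1/(1+e^{\mp L})$. Comparing the Hamiltonians with those of Proposition~\ref{leak}, we see that $V^{(0)}=V_\diamond$ and $V^{(\infty)}=V_+$.

\begin{cor}\label{gauss}
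Let $\Sigma=\{0,1\}$ and $\theta=0$.
\begin{enumerate}[a)]
\item If $q_m=q$ does not depend on $m$, then $V_m$ converges. The limit depends on $q$ only through the essential infimum and supremum of the likelihood ratio. A binary signal that is wrong with probability $r\in(0,\frac12]$ gives $V^{(L)}$ with $L=\log\frac{1-r}r$.
\item Let the signal be $\varsigma_m\gamma$ plus a standard normal variable, where $\varsigma_m>0$. If
\[
L_m:=\varsigma_m\sqrt{2\log(1/h_m)}\to L\in[0,\infty],
\]
then $V_m\to V^{(L)}$. In particular, every fixed $\varsigma>0$ gives the upper value $V_+$.
\end{enumerate}
\end{cor}

\noindent\emph{Proof.} In a) the measure $h_m\Lambda_m$ is fixed. So $\Lambda=0$, and $l_-$ and $l_+$ are the smallest and largest points of its support.

In b) the log-likelihood ratio is normal with mean $\pm\varsigma_m^2/2$ and variance $\varsigma_m^2$. Let $\bar N$ be the standard normal tail. The set where the log-likelihood ratio exceeds $r>0$ has $\Lambda_m$-measure
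\[
h_m^{-1}\big[\bar N(r/\varsigma_m-\varsigma_m/2)+\bar N(r/\varsigma_m+\varsigma_m/2)\big].
\]
If $L<\infty$, then $\varsigma_m\to0$ and this equals $h_m^{-1+(1+o(1))r^2/L_m^2}$. It tends to $\infty$ for $r<L$ and to $0$ for $r>L$. If $L=\infty$, it is at least $h_m^{-1}\bar N(r/\varsigma_m)=h_m^{-1+o(1)}$, which tends to $\infty$ for every $r$. The measure $\Lambda_m$ is symmetric about $\frac12$ and has total mass $2/h_m$. The characteristics are therefore those that define $V^{(L)}$.\qed

\section{Loss of the value in pure strategies\label{sec:guard}}

Consider any game without stances, with coefficients $(a,\sigma,f_0,\Gamma,\ell_0,\psi)$ that satisfy Assumption~\ref{ass}. Let $H_0$ and $\mcM$ be the associated operators in \eqref{qvi}, and let $V$ be the limit value. Let $V^0$ be the limit value when impulses are forbidden. By Corollary~\ref{cor:lower}, applied with $\Gamma(t,x,b)=x$ and $\ell=1$, it is the unique continuous solution in $\Pi_{pg}$ of
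\begin{equation}\label{hjb}
v_t+\min_{\alpha\in A}H_0(t,x,v,Dv,D^2v,\alpha)=0,\qquad v(T,\cdot)=\psi.
\end{equation}
For constants $\varepsilon,\pi>0$ we define the \emph{guarded game} by
\[
\Sigma:=\{0,1\},\qquad f:=f_0+\pi\gamma,\qquad\ell:=\ell_0+\varepsilon\gamma,
\]
with the other coefficients unchanged.

\begin{thm}\label{guard}
Let $\varepsilon,\pi>0$.
\begin{enumerate}[a)]
\item If $V\equiv V^0$, then every limit value of the guarded game equals $V$.
\item Otherwise, in the guarded game, the functions $V_-$ and $V^{[\kappa]}$, $\kappa\in[0,\infty]$, are pairwise different. So are the functions $V_-$ and $V^{(L)}$, $L\in[0,\infty]$.
\end{enumerate}
In particular, $V_-\equiv V_+$ if and only if $V\equiv V^0$.
\end{thm}

\noindent\emph{Proof.} At a point where a test function $\varphi$ touches a continuous function $v$, write
\[
E:=\varphi_t+\min_\alpha H_0(\xi,v,D\varphi,D^2\varphi,\alpha),\qquad\Delta:=\mcM v-v.
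\]
The first argument of $\mcH$ is then $F(\gamma)=E+\pi\gamma$.

a) Now $V$ solves both \eqref{qvi} and \eqref{hjb}. If $\varphi$ touches $V$ from above, then $E\ge0$, so $\mcH(F,g)\ge0$ by (H3). If it touches from below, then $E\le0$ and $\Delta\le0$. Any $g<\mcD V$ is then negative, so $\mcH(F,g)\le F(0)\le0$. Hence $V$ solves \eqref{hjbi} for every $\mcH$ and $\theta$, and uniqueness applies.

b) We first compute the equations. For $\theta=0$ we have $\mcD v(b,\gamma)=\mcD v(b,0)-\varepsilon\gamma$ and $\max_b\mcD v(b,0)=\Delta$. Let $0<\Delta<\varepsilon$. In Proposition~\ref{leak} we minimize $\pi\mu+\kappa(1-\mu)\Delta$ over $\mu\in[\Delta/\varepsilon,1]$. In Theorem~\ref{two} we minimize $\pi\mu$ subject to $(1-\mu)\Delta\le\mu e^{-L}(\varepsilon-\Delta)$, which is the constraint at $l_-$; the one at $l_+$ is weaker. For $\theta=1$ we use Remark~\ref{rem:qvi}. In every case,
\[
\mcH(F,\mcD v+c)=E+P(\Delta+c)\qquad\text{whenever }\Delta+c<\varepsilon,
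\]
where $P=0$ on $(-\infty,0]$ and, on $(0,\varepsilon)$,
\begin{equation}\label{penalties}
P_-=0,\qquad P^{[\kappa]}(\Delta)=\min\Big\{\pi,\ \frac{\pi\Delta}\varepsilon+\kappa\Delta\Big(1-\frac\Delta\varepsilon\Big)\Big\},\qquad P^{(L)}(\Delta)=\frac{\pi\Delta}{\Delta+e^{-L}(\varepsilon-\Delta)}.
\end{equation}
These formulas include $P^{[\infty]}=P^{(\infty)}=\pi$.

Take two different members of one of the two families. Their functions $P$ and $P'$ are continuous on $(0,\varepsilon)$. They can be labelled so that $P(0+)=0$ and $P<P'$ on some interval $(0,\Delta_0)\subset(0,\varepsilon)$. Suppose that the two equations have the same solution $w$. The function $\Delta=\mcM w-w$ is continuous, and $\Delta(T,\cdot)\le0$ by Assumption~\ref{ass}.iv for the original game.

Suppose first that $\Delta$ is positive somewhere. By the intermediate value theorem there is a $\bar\xi\in Q$ with $0<\Delta(\bar\xi)<\Delta_0$. Apply Lemma~\ref{double} at $\bar\xi$, with $u=w$ and $\chi=0$. The resulting test functions satisfy $\limsup_j(E_j-E_j')\le0$. The subsolution property for $P$ and the supersolution property for $P'$ give, for large $j$,
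\[
E_j+P(\Delta(\xi_j))\ge0\ge E_j'+P'(\Delta(\xi_j')).
\]
In the limit, $P'(\Delta(\bar\xi))\le P(\Delta(\bar\xi))$, which is false.

Hence $\Delta\le0$ everywhere. Since $P(0+)=0$, the equation for $P$ now says that $w$ solves \eqref{hjb}, so $w=V^0$. As $w\ge\mcM w$, it also solves \eqref{qvi}, so $w=V$. This contradicts $V\not\equiv V^0$.\qed

\begin{rem}
Suppose that $V\not\equiv V^0$ and $\theta=0$. By Corollary~\ref{gauss} and Theorem~\ref{guard}, a binary signal that is right 99\% of the time gives a limit value that is nowhere larger, and somewhere smaller, than the one given by a fixed Gaussian signal, however noisy.
\end{rem}

\begin{rem}
By \eqref{penalties} and (H4), the mixed value of the guarded game solves
\[
\min\Big\{v-\mcM v+\varepsilon,\;-v_t-\min_{\alpha\in A}H_0-\frac\pi\varepsilon(\mcM v-v)^+\Big\}=0.
\]
The penalty term that is used to approximate quasi-variational inequalities (see~\cite{RZ}) thus appears here exactly, as the running cost of deterrence.
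\end{rem}

\end{document}
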